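# No Rule for Switching between Two Bandit Strategies Preserves Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

This paper studies rules that play a stochastic multiarmed bandit by selecting, at each time, one of several black-box strategies, each of which advances only when selected. For every such rule we construct two strategies, one of them asymptotically optimal, whose combination is not asymptotically optimal. This holds even if the rule knows the reward distributions. We also bound the convergence rate attainable when a rate is prescribed for one of the strategies. When the optimal arms are known, the probability of a suboptimal play deteriorates in the worst case from $t^{-\gamma}$ to order $t^{-\gamma/(1+\gamma)}$, and from $(\ln t)^{-\gamma}$ to order $(\ln t)^{-\gamma}\ln\ln t$. When the optimal arm is unique but unknown, these rates are attained up to logarithmic factors.

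## 1. Introduction

This paper concerns a player who has several strategies for a stochastic multiarmed bandit and does not know which of them works. Chang and Choe [1] proposed to select a strategy at each time and to play the arm it chooses. Their algorithm, $\epsilon_t$-comb$(\Phi)$, selects uniformly from the given set $\Phi$ with probability $\epsilon_t$ and otherwise selects the strategy with the best average reward. They judge it by its behavior at a single late time, rather than by cumulative regret, and leave its convergence rate open. We ask how much any selection rule can achieve under such a criterion.

Specifically, let $A=\{1,\dots,K\}$ be the set of arms. The rewards $X_{a,t}\in[0,1]$ are independent, and those of arm $a$ are identically distributed with mean $\mu_a$. Let $A^*$ be the set of arms with the largest mean, and assume $A^*\ne A$. A play outside $A^*$ is an *error*. A strategy $\phi$ maps its past plays and rewards to a distribution over $A$. When $\phi$ is run alone, $P^\phi_a(n)$ denotes the probability that its $n$th play is $a$, and $e^\phi(n)$ the probability that this play is an error. The strategy is *asymptotically optimal* if $e^\phi(n)\to0$.

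A *combiner* $\tau$ for a list $\Phi=(\phi_1,\dots,\phi_m)$ selects an index at each time, using all past selections, plays, and rewards, and its own randomization. The selected strategy makes its next play on the basis of its own history, and the others wait. As in [1], the combiner is not given descriptions of the strategies, does not restart them, and does not play arms of its own. Let $e^\tau(t;\Phi)$ be the probability of an error at time $t$. Our lower bounds allow the combiner to be *informed*: it knows the reward distributions, and it sees the next arm of every strategy before selecting.

For cumulative regret, the task of an informed combiner is trivial. With two strategies, switching after every error gives
$$
\sum_{t\le T}e^\tau(t;\Phi)\le 1+2\min_{i}\sum_{n\le T}e^{\phi_i}(n). \tag{1}
$$
One might therefore expect some combiner to achieve $e^\tau(t;\Phi)\to0$ whenever a member of $\Phi$ is asymptotically optimal. We prove that none does (Theorem 2). It follows that no combiner always matches the limiting performance of the best strategy, even under the assumptions on $\Phi$ made in [1] (Corollary 3).

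We then prove lower and upper bounds on convergence rates (Theorems 4 and 5). They match for polynomial and logarithmic rates when $A^*$ is known. The upper bound also shows that Theorem 2 is sharp. On bandits with a unique optimal arm, combining becomes possible if we either tolerate an arbitrarily small limiting error probability or prescribe an arbitrarily slow rate for the good strategy (Corollary 6).

## 2. Related Work

The closest work is [1], which adapts the $\epsilon_t$-greedy strategy [2] and traces its optimality criterion to Robbins [3]. Its Theorem 1 assumes that $\epsilon_t\to0$, $\sum_t\epsilon_t=\infty$, $P_a^\phi(n)\ge\alpha>0$, and that each $P_a^\phi(n)$ converges. It asserts that a strategy with the best limiting mean reward is selected with probability tending to one.

We do not use that theorem, and we note that it needs a law of large numbers for the plays as a further assumption. Let two arms pay $1$ and $0$. Let $\phi_1$ keep forever an initial arm that is optimal with probability $2/3$, and let $\phi_2$ play independent uniform arms. Then $\phi_1$ is best, but is selected with limiting probability $2/3$. This example is harmless for the reward, since the combination outperforms both strategies. Corollary 3 shows that the reward guarantee cannot be recovered either.

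Later work on combining bandit algorithms concerns cumulative regret. Agarwal et al. [4] proved a linear lower bound using base algorithms whose behavior changes under a master. In our model every strategy behaves exactly as it would alone. Pacchiano et al. [5] showed that logarithmic regret can deteriorate to order $\sqrt T$. They and Abbasi-Yadkori et al. [6] showed that not knowing the regret of the best base algorithm has a cost. Arora et al. [7] gave further lower bounds, as well as gap-dependent algorithms. By (1), these cumulative obstructions disappear for an informed combiner, so they do not give our lower bounds. Our polynomial exponent appears in cumulative form in an upper bound of [5], which assumes high-probability guarantees and replays past policies.

Liu et al. [8] studied guarantees for every individual round, for algorithms that choose arms directly. It is also classical that limit theorems need additional conditions at random indices [9]. Here, however, the combiner chooses the indices, and the difficulty is to defeat every way of choosing them.

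Several of our tools are borrowed. The algorithm uses regret balancing [6] and random geometric budgets, which are familiar from randomized search [10]; see [11] for combining online algorithms. The last step of Theorem 2 uses the second-moment method for mixtures [12].

Finally, to our knowledge, no earlier result rules out the preservation of asymptotic optimality in this model or determines its instantaneous convergence rates.

## 3. Construction and Nonconvergence

Fix a bandit, an optimal arm $a^*$, a suboptimal arm $a^\circ$, and an informed combiner $\tau$ for two strategies. A random binary sequence $Y$ defines a strategy whose $n$th play is $a^\circ$ if $Y_n=1$ and $a^*$ otherwise. Formally, the strategy draws $Y_n$ from its conditional law given the earlier entries.

For deterministic sequences $y,z$, write $e_t(y,z)$ for the error probability of $\tau$ at time $t$. For independent random sequences, $e_t(Y,Z)$ denotes its expectation. We call the reward table together with the randomization of $\tau$ the *seed*. Given the seed, the selection made after $p$ plays of $y$ and $q$ plays of $z$ depends only on the first $p+1$ entries of $y$ and the first $q+1$ entries of $z$.

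If both sequences contain a block of errors, a combiner that crosses neither block in advance must err at a time that we can predict.

**Lemma 1.** *Let $p_0,q_0\ge0$ and $W\ge1$ be integers, and let $t=p_0+q_0+W$. Suppose that $y=1$ on $(p_0,p_0+W]$ and $z=1$ on $(q_0,q_0+W]$. Let $y'$ agree with $y$ in the first $p_0$ entries, and let $z'$ agree with $z$ in the first $q_0$ entries. Then*
$$
e_t(y,z)\ge1-\frac1W\sum_{s=\min(p_0,q_0)+1}^{t}\bigl(e_s(y',z)+e_s(y,z')\bigr). \tag{2}
$$

*Proof.* Fix the seed. Let $p,q$ be the numbers of selections of $y,z$ before time $t$, so that $p+q=p_0+q_0+W-1$. If $p\ge p_0$ and $q\ge q_0$, both next entries lie in the blocks, and there is an error at time $t$.

If $p<p_0$, then $q\ge q_0+W$, and the first $t-1$ selections are the same on $(y',z)$. That run therefore makes at least $W$ errors at times in $(q_0,t]$. The case $q<q_0$ is symmetric. Thus (2) holds with error indicators in place of probabilities, and we average over the seed. $\square$

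**Theorem 2.** *For every bandit with $A^*\neq A$ and every combiner $\tau$ for two strategies, informed or not, there is a pair $\Phi$ such that one member is asymptotically optimal, the other plays a deterministic sequence of arms, and*
$$
\limsup_{t\to\infty}e^\tau(t;\Phi)>0.
$$

*Proof.* We first show that $\tau$ can be defeated once after a suitable random past. We then hide infinitely many such defeats in that past.

*Step 1: stages and trials.* Let $N_k=k!$. For $k\ge2$, *stage* $k$ consists of the integers in $(N_{k-1},N_k]$. The first entry of each sequence is $0$. A *pattern* is a finite, possibly empty, union of intervals $(b,b']$ with rational $0<b<b'\le1$. A sequence has pattern $U$ in stage $k$ if its ones in that stage are at the indices $n$ with $n/N_k\in U$.

Fix a distribution $\nu$ that gives positive mass to each of the countably many patterns. Under the *background law*, the patterns of both sequences in all stages are independent. In stage $k$, a pattern is drawn from $\nu$ with probability $k^{-1/2}$ and is empty otherwise.

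A *trial* $\mathcal T=(U,V)$ is a pair of independent random patterns, each taking finitely many values. It is *$\eta$-light* if
$$
\sup_x\Pr\{x\in U\}\le\eta\qquad\text{or}\qquad\sup_x\Pr\{x\in V\}\le\eta. \tag{3}
$$
Let the stages before $k$ follow the background law, and let stage $k$ independently follow $\mathcal T$. Define $f_k(\mathcal T)$ as the maximum, over times $t$ in stage $k$, of the resulting error probability. Later stages do not affect it.

Call a set of stages *thin* if the sum of $1/k$ over it is finite. Put
$$
f(\mathcal T)=\inf\bigl\{c\ge0:\{k:f_k(\mathcal T)>c\}\text{ is thin}\bigr\},\qquad
\omega(\eta)=\sup\{f(\mathcal T):\mathcal T\text{ is $\eta$-light}\}.
$$
The function $\omega$ is nondecreasing.

*Step 2: $\inf_{\eta>0}\omega(\eta)>0$.* Suppose instead that $\omega(\eta)\to0$ as $\eta\to0$. Choose an integer $\ell$ with $\omega(1/\ell)<1/2$, and put $h=1/(\ell+2)$. Starting from $r_\ell=1$, choose integers $r_\ell\le r_{\ell-1}\le\dots\le r_0$ so that, with $w_j=h/r_j$,
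$$
\omega(1/r_{j-1})<w_j/4,\qquad j=1,\dots,\ell. \tag{4}
$$
For $1\le j\le\ell$, cut $(jh,(j+1)h]$ into $r_j$ equal intervals. Let $J_j=(b_j,b_j+w_j]$ be one of them, chosen uniformly and independently for each $j$. Define
$$
J_j'=(1-b_j-w_j,\,1-b_j],\qquad V=\bigcup_{i\le\ell}J_i,\qquad V_j=\bigcup_{i<j}J_i.
$$
The reflected intervals $J'_j$ are disjoint, and all the intervals lie in $(h,1-h]$. Consider the following finitely many trials.

- $\mathcal T_0=(\emptyset,V)$ is $\eta$-light for every $\eta>0$.
- $\mathcal T_j=(J_j',V_j)$, for $1\le j\le\ell$, has independent components. It is $1/r_{j-1}$-light because of its second component.
- For each fixed value of $b=(b_1,\dots,b_\ell)$, let $\mathcal T^b=(J'_G,V)$, where $G$ is uniform on $\{1,\dots,\ell\}$. It is $1/\ell$-light because of its first component.

A finite union of thin sets is thin. Hence there are arbitrarily large $k$ such that, for all $j\geq1$ and all $b$,
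$$
f_k(\mathcal T_0)<w_j/4,\qquad f_k(\mathcal T_j)<w_j/4,\qquad f_k(\mathcal T^b)<1/2. \tag{5}
$$
Take such a $k\ge\ell+2$ for which all interval endpoints are multiples of $1/N$, where $N=N_k$.

Fix $b$, $j$, and the earlier stages. Give $y,z,y',z'$ the patterns $J'_j,V,\emptyset,V_j$, respectively, in stage $k$. Lemma 1 applies with
$$
p_0=(1-b_j-w_j)N,\qquad q_0=b_jN,\qquad W=w_jN.
$$
Its time $t$ equals $N$ for every $b$ and $j$. Also $\min(p_0,q_0)\ge hN\ge N_{k-1}$, so the sum in (2) stays within stage $k$. Averaging over $b$ and the earlier stages shows that the error probability at time $N$ is at least
$$
1-\frac{f_k(\mathcal T_0)+f_k(\mathcal T_j)}{w_j}>\frac12.
$$
Averaging also over $j$ gives $f_k(\mathcal T^b)>1/2$ for some $b$, contrary to (5).

*Step 3: infinitely many trials.* Fix $0<c<\inf_\eta\omega(\eta)$. Choose $\eta_i$-light trials $\mathcal S_i$, $i\ge1$, with $\eta_i\to0$ and $f(\mathcal S_i)>c$. After passing to a subsequence, the same alternative in (3) holds for all $i$. We take it to be the first, the other case being symmetric.

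In stage $k$, the background law gives each pair $(U,V)$ mass at least $\nu(U)\nu(V)/k$. The density $g_{i,k}$ of $\mathcal S_i$ with respect to this law is therefore at most $kC_i$, for a finite $C_i$ independent of $k$.

The set $\{k:f_k(\mathcal S_i)>c\}$ is not thin. We can thus choose a finite subset $\mathcal K_i$ of it, lying beyond all previously chosen subsets, such that
$$
\Lambda_i:=\sum_{k\in\mathcal K_i}\frac1k\qquad\text{satisfies}\qquad\sqrt{C_i/\Lambda_i}\le c\,2^{-i-1}.
$$
Draw $\kappa_i\in\mathcal K_i$ independently, with $\Pr\{\kappa_i=k\}=1/(k\Lambda_i)$. Given $\kappa=(\kappa_i)$, let $(Y^\kappa,Z^\kappa)$ have independent stages, with stage $\kappa_i$ following $\mathcal S_i$ and all other stages following the background law. For every fixed $\kappa$, the two sequences are independent and $\Pr\{Y^\kappa_n=1\}\to0$.

After averaging over $\kappa_i$, the stages in $\mathcal K_i$ have density $L_i=\sum_{k\in\mathcal K_i}g_{i,k}/(k\Lambda_i)$ with respect to the background law. Under that law the $g_{i,k}$ are independent, with mean one and second moment at most $kC_i$. Hence
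$$
\mathbb E|L_i-1|\le\sqrt{\operatorname{Var}L_i}\le\sqrt{C_i/\Lambda_i}\le c\,2^{-i-1}. \tag{6}
$$
Condition on $\kappa_i=k$. The stages of $\mathcal K_i$ before $k$ follow the background law. Summing (6) over the earlier sets shows that the joint law of all stages before $k$ is within $c/2$ of the background law in total variation.

Let $t_{i,k}$ be a time attaining $f_k(\mathcal S_i)$. It follows that
$$
\mathbb E_\kappa\,e_{t_{i,\kappa_i}}(Y^\kappa,Z^\kappa)\ge c/2\qquad\text{for every }i.
$$
Since $t_{i,\kappa_i}\to\infty$, the reverse Fatou lemma gives a fixed $\kappa$ with $\limsup_te_t(Y^\kappa,Z^\kappa)\ge c/2$. A second application, to the expectation over $Z^\kappa$, gives a deterministic $z$ with $\limsup_te_t(Y^\kappa,z)\ge c/2$. $\square$

We remark that the good strategy can be made asymptotically optimal on *every* bandit. Apply the theorem to a bandit in which $a^*$ always pays $1$. Modify $Y^\kappa$ so that it starts an asymptotically optimal $\epsilon_t$-greedy strategy the first time $a^*$ pays less than $1$. If $\mu_{a^*}=1$, nothing changes and $a^*$ is optimal. Otherwise the change occurs almost surely, because $Y^\kappa$ almost surely has infinitely many zeros.

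**Corollary 3.** *Let $K=2$ and $\mu_1\ne\mu_2$. For every combiner $\tau$ for two strategies there are a pair $\Phi$ and an $\alpha>0$ such that, for all $\phi\in\Phi$ and $a\in A$, the sequence $P^\phi_a(n)$ converges and is bounded below by $\alpha$, but*
$$
\limsup_{t\to\infty}e^\tau(t;\Phi)>\min_{\phi\in\Phi}\lim_{n\to\infty}e^\phi(n).
$$

*Proof.* Take the pair of Theorem 2, say $(Y,z)$, with limit superior $c>0$. Replace $Y$ by the mixture of $Y$, the all-zero sequence, and the all-one sequence, with weights $1-2\alpha,\alpha,\alpha$. Replace $z$ by an equal mixture of $z$ and its complement. The limiting error probabilities are $\alpha$ and $1/2$. The combination has limit superior at least $(1-2\alpha)c/2$, which exceeds $\alpha$ for small $\alpha$. $\square$

We turn to rates. For $\gamma>0$, call $\delta:(0,\infty)\to(0,1]$ *$\gamma$-regular* if $\delta(s)$ is nonincreasing and $s^\gamma\delta(s)$ is nondecreasing. Such a function is continuous. Define $u(t)\in(0,1]$ and $\rho(t)$ by
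$$
u(t)=\delta\bigl(tu(t)\bigr),\qquad \rho(t)=u(t)+\int_{tu(t)}^t\frac{\delta(s)}s\,ds. \tag{7}
$$
The first equation has a unique solution, because $v-\delta(vt)$ is strictly increasing in $v$, negative near $0$, and nonnegative at $1$. With $\beta=\gamma/(1+\gamma)$, we have
$$
\lambda^{-\beta}u(t)\le u(\lambda t)\le u(t),\qquad\lambda\ge1. \tag{8}
$$
Indeed, $v-\delta(v\lambda t)$ is nonnegative at $v=u(t)$, and it is nonpositive at $v=\lambda^{-\beta}u(t)$ because $\gamma(1-\beta)=\beta$. In particular, $tu(t)$ increases to infinity. Also $\rho\le u(1+\ln(1/u))$, and $u(t)\to0$ if $\delta(t)\to0$.

Let $R^\tau_\delta(t)$ be the supremum of $e^\tau(t;\Phi)$ over pairs in which some member satisfies $e^\phi(n)\le\delta(n)$ for all $n$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\delta$ be $\gamma$-regular and tend to zero. For every bandit with $A^*\ne A$, every informed combiner $\tau$ for two strategies, and all $T\ge T_0(\delta)$,*
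$$
\frac1T\sum_{t\le T}R^\tau_\delta(t)\ge c\max\Bigl\{u(T),\ \delta(T)\ln\frac1{\delta(T)}\Bigr\}. \tag{9}
$$

*Proof.* Write $R=R^\tau_\delta$, $\Sigma=\sum_{t\le T}R(t)$, $u=u(T)$, and $d=\delta(T)$. For large $T$ we have $1/T\le u\le1/2$ and $d\le1/16$.

*The first term.* Put $W=\lfloor uT\rfloor\ge uT/2$. If $\Sigma\ge W/4$, we are done. Otherwise, for $W\le t\le T$, let $y$ and $z$ be the indicators of $(0,W]$ and $(t-W,t]$. Lemma 1 with $y'=z'=0$ gives $e_t(y,z)\ge1-2\Sigma/W\ge1/2$.

Let $Y$ equal $y$ with probability $u$ and $0$ otherwise. It obeys the bound $\delta$, since $u=\delta(uT)\le\delta(n)$ for $n\le W$. Thus $R(t)\ge u/2$ for all these $t$, and $\Sigma\ge uT/4$.

*The second term.* Put $N=\lfloor T/4\rfloor$. If $dN<1$, then $d\ln(1/d)\le(\ln N)/N\le u(T)$ for large $T$ by (8), and the first term suffices. Otherwise, set
$$
W=dN\ge1,\qquad S=\sqrt d\,N,\qquad L=\lfloor S-W\rfloor,\qquad n_k=\lceil S\ln(1+k/W)\rceil
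$$
for $1\le k\le L$. Before rounding, successive terms differ by at least $S/(W+k)\ge1$. Moreover, $S\ln(S/W)\le N$. Hence $1\le n_1<\dots<n_L\le N$. We will use
$$
W\exp\frac{n_k-1}S\le W+k\le W\exp\frac{n_k}S,\qquad
H:=\sum_{k=1}^L\frac1{W+k}\ge\ln\frac S{2W}\ge\frac14\ln\frac1d. \tag{10}
$$
For $1\le s\le N$, let $y^s$ have its ones at the indices $s+n_k$. Let $y^{s,r}$ retain only those with $n_k\le r$. Given $t,s,s'$, write
$$
r=\frac{t+1-s-s'}2,\qquad w(r)=\frac1W\exp\Bigl(-\frac{\max(r,0)}S\Bigr).
$$

Fix the seed and run $\tau$ on $(y^s,y^{s'})$. By time $T$ one strategy has been selected at least $2N$ times and has made all its $L$ errors. Let $t_k\le T$ be the first time at which either strategy makes its own $k$th error. These times are distinct.

Suppose that the error at $t=t_k$ is made by the second strategy. The first has then been selected $p=t-s'-n_k<s+n_k$ times. This gives $r\le n_k$, and so $p+1=s+2r-n_k\le s+r$. Consequently the run on $(y^{s,r},y^{s'})$ also errs at time $t$. By (10) and $S\ge1$, we also have $1/(W+k)\le3w(r)$. The other case is symmetric. Summing over $k$ and averaging over the seed gives
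$$
H\le3\sum_{t\le T}w(r)\bigl[e_t(y^{s,r},y^{s'})+e_t(y^s,y^{s',r})\bigr]. \tag{11}
$$

Now fix $t$ and $s'$. Form $Y$ by choosing $y^{s,r}$ with weight $dw(r)/2$ for each $s\le N$, and $0$ with the remaining weight. These weights sum to at most $dN/(2W)=1/2$.

To bound $\Pr\{Y_n=1\}$, put $v=t+1-s'-n$. An offset contributes only if $s=n-n_k$ with $n_k\le r=(v+n_k)/2$, that is, with $n_k\le v$. Let $k^*$ be the largest such $k$, if there is one. By (10), each contributing offset has $1/w(r)\ge\sqrt{kk^*}$. Therefore
$$
\Pr\{Y_n=1\}\le\frac d2\sum_{k\le k^*}\frac1{\sqrt{kk^*}}\le d.
$$
Since $Y$ vanishes beyond $T$, it obeys the bound $\delta$. It follows that
$$
\sum_{s\le N}w(r)\,e_t(y^{s,r},y^{s'})\le 2R(t)/d,
$$
and the symmetric inequality holds as well. Summing (11) over $s,s'\le N$ yields $N^2H\le12N\Sigma/d$. Thus $\Sigma\ge Nd\ln(1/d)/48$. $\square$

We remark that no regular vanishing rate can be preserved up to a constant factor. For $\lambda,\eta\in(0,1)$, splitting the sum at $\lambda Tu(T)$ and $\eta T$ gives
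$$
\frac1T\sum_{n\le T}\delta(n)\le(\lambda+\eta\lambda^{-\gamma})u(T)+\eta^{-\gamma}\delta(T).
$$
Choosing $\lambda$ and then $\eta$ small shows that this average is of smaller order than the right-hand side of (9).

## 4. Algorithm and Convergence

The algorithm charges a strategy for each apparent error, and additionally charges $\epsilon_n$ for its $n$th play. It moves to the next strategy when a random budget is exhausted. Given a $\gamma$-regular $\delta$, put $\epsilon_n=u(n)$ and $\mathcal E(n)=\sum_{k\le n}\epsilon_k$. By (8),
$$
nu(n)\le\mathcal E(n)\le(1+\gamma)nu(n). \tag{12}
$$
For $B\subset A$, let $F_i^B(n)$ be $\mathcal E(n)$ plus the number of the first $n$ plays of $\phi_i$ that lie in $B$. Write $B^*=A\setminus A^*$.

**The $\epsilon_n$-budget$(\Phi)$ Algorithm**

(1) *Initialization:* draw independent budgets $\theta_{i,j}$, uniform on $[2^j,2^{j+1}]$, for $1\le i\le m$ and $j\ge1$.

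(2) *Loop* over phases $j=1,2,\dots$:

- (2.1) Choose a set $B_j$. In the *known version*, $B_j=B^*$. In the *learning version*, $B_j=A\setminus\{a_j\}$, where $a_j$ maximizes the average of the first $2^{j-4}$ rewards among the arms played at least that often. Take $a_j=1$ if $j<4$ or if no arm qualifies.
- (2.2) For $i=1,\dots,m$ in turn, select $\phi_i$ as long as $F_i^{B_j}(n)<\theta_{i,j}$, where $n$ is the total number of its selections so far.

Neither version looks at an arm before it is played.

**Theorem 5.** *Let $\delta$ be $\gamma$-regular, and suppose that one of the $m$ members of $\Phi$ satisfies $e^\phi(n)\le\delta(n)$ for all $n\ge n_0$. For all $t\ge t_0$, the known version satisfies*
$$
e^\tau(t;\Phi)\le C\rho(t).
$$
*If the optimal arm is unique, then for all $t\ge t_0$ the learning version satisfies*
$$
e^\tau(t;\Phi)\le C\rho(t)\Bigl(1+\ln\frac1{u(t)}\Bigr)^{m-1}.
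$$
*Here $C$ depends only on $\gamma,m,K$, and $t_0$ only on $\delta,m,n_0$, and the bandit.*

*Proof.* We may generate $m$ independent runs of the strategies in advance and let each selection reveal the next play of one run. Let $\phi_g$ be the strategy in the assumption. The constant $C$ may change from line to line.

Define $Q^B_{i,j}=\min\{n:F_i^B(n)\ge\theta_{i,j}\}$. It depends only on run $i$ and $\theta_{i,j}$. Since $F_i^B(n)\le2n$ and $\epsilon_n\le1$,
$$
Q^B_{i,j}\ge2^{j-1},\qquad\mathcal E(Q^B_{i,j})\le2^{j+2}. \tag{13}
$$
After its turn in phase $j$, strategy $i$ has been selected $T_{i,j}=\max_{h\le j}Q^{B_h}_{i,h}$ times. During that turn, each other strategy $l$ rests at $T_{l,j}$ if $l<i$ and at $T_{l,j-1}$ if $l>i$.

Fix $t$ and put $b=tu(t)$. Some strategy has been selected at least $t/m$ times by time $t$. By (12) and (13), the phase $j$ containing $t$ satisfies
$$
b/(4m)\le2^j\le4t. \tag{14}
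$$
All such $j$ are large when $t$ is large. Fix one of them. We bound the probability that time $t$ lies in phase $j$ and is an error.

*Step 1: resting positions.* In the known version, $T_{l,j'}=Q^{B^*}_{l,j'}$ for $j'\in\{j-1,j\}$. In the learning version, $T_{l,j'}=Q^{B_h}_{l,h}\ge2^{j-2}$ for some $h\le j'$. Then (12)–(14) give
$$
2^{h+2}\ge\mathcal E(2^{j-2})\ge2^{j-2}u(t).
$$
There are only $K$ possible sets $B_h$. Thus the resting position of strategy $l$ belongs to a fixed list of at most $M$ random variables, each depending only on run $l$ and its budgets. We call these its *candidates*. Here $M=1$ in the known version, and $M=K(5+\log_2(1/u(t)))$ in the learning version.

*Step 2: identifying the optimal arm.* In the known version, let $G_j$ be the sure event. In the learning version, let $D_h$ be the event that at least $2^{h-4}$ of the first $2^{h-2}$ plays of run $g$ are optimal. For large $h$, Markov's inequality applied to the plays in $(2^{h-3},2^{h-2}]$ gives $\Pr(D_h^c)\le2\delta(2^{h-3})$.

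On $D_h$, the optimal arm qualifies in phase $h$, by (13). If $\Delta$ is the gap between the two largest means, Hoeffding's inequality gives
$$
\Pr\{B_h\ne B^*\}\le2\delta(2^{h-3})+2K\exp(-2^{h-5}\Delta^2).
$$
Let $G_j$ be the event that $D_j$ holds and $B_h=B^*$ for $j-4\le h\le j$. Since $\delta$ decays at most polynomially, $\Pr(G_j^c)\le C\delta(2^j)$ for $t\ge t_0$.

In both versions, on $G_j$ we have
$$
T_{g,j'}=Q^{B^*}_{g,j'},\qquad j'\in\{j-1,j\}. \tag{15}
$$
Indeed, $Q^{B^*}_{g,h}$ is nondecreasing in $h$. A phase $h\le j$ with $B_h\ne B^*$ has $h\le j-5$, and its set $B_h$ contains the optimal arm. Hence $F_g^{B_h}(2^{j-2})\ge2^{j-4}\ge\theta_{g,h}$, so $Q^{B_h}_{g,h}\le2^{j-2}\le Q^{B^*}_{g,j'}$.

*Step 3: the position in (15) is spread out.* We claim that
$$
\Pr\{Q^{B^*}_{g,j'}=p\}\le C2^{-j}\delta(2^j),\qquad p\le t,\quad j'\in\{j-1,j\}. \tag{16}
$$
We may assume $p\ge2^{j'-1}$. Write $F=F_g^{B^*}$. The event in (16) says that $F(p-1)<\theta_{g,j'}\le F(p)$, so its probability is at most
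$$
2^{-j'}\bigl(\delta(p)+\epsilon_p\Pr\{F(p)\ge2^{j'}\}\bigr).
$$
Regularity gives $\delta(p)\le C\delta(2^j)$. For the second term there are two cases.

If $\mathcal E(p)\le2^{j'-1}$, then $F(p)\ge2^{j'}$ requires at least $2^{j'-2}$ errors with indices in $(2^{j'-2},p]$. This has probability at most $p\,\delta(2^{j'-2})/2^{j'-2}$. Since $p\epsilon_p\le b\le4m2^j$, the second term is at most $C\delta(2^j)$.

If $\mathcal E(p)>2^{j'-1}$, then (8) and (12) give
$$
2^{j-2}<(1+\gamma)\,b\,(p/t)^{1-\beta}.
$$
Together with (14), this implies $2^j\le Cb$ and $t\le Cp$. Hence $\epsilon_p\le Cu(t)=C\delta(b)\le C\delta(2^j)$, which proves (16).

*Step 4: counting errors.* Suppose that $\phi_g$ is selected at time $t$ in phase $j$. The index of its play exceeds $2^{j-2}$ and equals $t$ minus the resting positions of the others. For each choice of their candidates, this difference is independent of run $g$. An error of this kind therefore has probability at most $M^{m-1}\delta(2^{j-2})$.

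Suppose instead that $G_j$ holds and some $\phi_i$, $i\ne g$, errs at time $t$ in phase $j$. Since $B_j=B^*$, this is one of the first $2^{j+1}$ errors of run $i$. By (15), $Q^{B^*}_{g,j'}$ equals $t$ minus the index of that error and the resting positions of the remaining strategies. Here $j'$ is determined by the order of $i$ and $g$.

Fix $i$, the rank of the error within run $i$, and the candidates of the remaining strategies. The required value of $Q^{B^*}_{g,j'}$ is then independent of run $g$ and its budgets. By (16) and a union bound, errors of this kind have probability at most $CM^{m-1}\delta(2^j)$.

Including $\Pr(G_j^c)$, we obtain
$$
e^\tau(t;\Phi)\le CM^{m-1}\sum_{j:\ b/(4m)\le2^j\le4t}\delta(2^j).
$$
The terms with $2b\le2^j\le t$ sum to at most $(\ln2)^{-1}\int_b^t\delta(s)\,ds/s$. At most $C$ terms remain, each at most $C\delta(b)=Cu(t)$. The sum is thus at most $C\rho(t)$. $\square$

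**Corollary 6.** *Fix $m$ and $K$, and consider bandits with a unique, unknown optimal arm.*

*(i) For every $\epsilon>0$, one combiner achieves $\limsup_te^\tau(t;\Phi)\le\epsilon$ whenever $\Phi$ contains an asymptotically optimal strategy.*

*(ii) For every positive sequence $\eta_n\to0$, one combiner achieves $e^\tau(t;\Phi)\to0$ whenever some member of $\Phi$ has $e^\phi(n)=O(\eta_n)$.*

*Proof.* Use the learning version with $\gamma=1$. For (i), take $\delta\equiv d$ with $Cd(1+\ln(1/d))^m\le\epsilon$. For (ii), take
$$
\delta(s)=\sup_n\ \min(1,\sqrt{\eta_n})\,\min(1,n/s).
$$
This function is $1$-regular, tends to zero, and eventually dominates every multiple of $\eta_n$. $\square$

## 5. Examples

We work out the bounds for two strategies in three cases.

For the first case, let $\delta(s)=\min(1,s^{-\gamma})$. Then $u(t)=t^{-\gamma/(1+\gamma)}$ and $\rho(t)\le(1+1/\gamma)u(t)$. The known version achieves $R^\tau_\delta(t)=O(t^{-\gamma/(1+\gamma)})$. By Theorem 4, no combiner achieves $o(t^{-\gamma/(1+\gamma)})$. The learning version loses at most a factor of order $\ln t$. In particular, the rate $1/t$ becomes $t^{-1/2}$, although the rule in (1) keeps the expected total number of errors logarithmic.

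For the second case, let $\delta(s)=(\ln(s+3))^{-\gamma}$. By (7) and (8), $u(t)$ has order $(\ln t)^{-\gamma}$. Now the second term in (9) dominates and matches the upper bound on $\rho$. With $A^*$ known, the optimal order, in the same sense, is $(\ln t)^{-\gamma}\ln\ln t$.

The third case concerns $\epsilon_t$-comb$(\Phi)$ itself, with initial averages zero as in [1]. Let two arms pay $1$ and $0$, and let $\delta(s)=\min(1,s^{-1/2})$. We show that every schedule with $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$ gives
$$
R^\tau_\delta(t)\to1,
$$
whereas the learning version of our algorithm gives $O(t^{-1/3}\ln t)$.

Let $Y$ have independent entries with $\Pr\{Y_n=1\}=n^{-1/2}$, and put $\lambda_t=\frac12\sum_{s\le t}\epsilon_s=o(t)$. First run the algorithm on $(Y,0)$. The second strategy is first selected at an almost surely finite time. From then on it is the unique greedy choice, because $Y_1=1$. By Chebyshev's inequality, the number $p_t$ of selections of $Y$ up to time $t$ satisfies $(p_t-\lambda_t)/\sqrt t\to0$ in probability.

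Now let $z^t$ have ones exactly at the indices within $\sqrt t$ of $t-\lambda_t$. For large $t$, its error frequency never exceeds $3/\sqrt t$. By the strong law and $Y_1=1$, there is a random $\xi>0$ such that the error frequency of $Y$ after $p$ plays is at least $\xi/\sqrt p$ for all $p\geq1$. Since $p_t/t\to0$ in probability, the runs on $(Y,z^t)$ and $(Y,0)$ with the same randomization make the same first $t$ selections, with probability tending to one. With probability tending to one, play number $t-p_t$ of $z^t$ is then made at time $t$, and it is an error.

## 6. Concluding Remarks

In this paper we showed that asymptotic optimality of one of two strategies cannot always be inherited by selecting between them. The obstruction is not statistical, since it persists when the bandit is known. It arises because a strategy that waits resumes where it stopped, so the errors of two strategies can be made to meet at one time.

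Two quantitative questions remain. For a general regular rate and known $A^*$, Theorems 4 and 5 can differ by a factor of at most order $1+\ln(1/u(t))$, and we do not know the exact rate in every case. We also do not know whether the additional logarithmic factors of the learning version are necessary.
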